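# Data Reconstruction at Trained Weights: Exact Gradient Inversion for Generic Pre-Norm Transformers with up to 2d/3 Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time guarantees for reconstructing a batch from its gradient typically assume random weights. This leaves open whether a trained network protects its data. We give a closed-form attack on pre-norm residual networks that does not need random weights.

Consider an RMSNorm transformer with biases, an analytic non-polynomial activation such as GELU, the usual inner widths, at least three layers, and residual dimension $d\ge6$. Take any batch of at most $2d/3$ distinct embedded tokens, each of which affects the loss. For Lebesgue-almost every value of the weights, one exact gradient yields all embedded tokens and their grouping into examples. The attack uses matrix products, linear solves and one eigendecomposition. At fixed depth, the number of tokens is optimal up to a constant factor.

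For analytic training rules and all but countably many learning rates, the attack almost surely succeeds at every step of training. For at most $d/3$ linearly independent tokens and no trainable normalization gains, a variant inverts a whole local SGD epoch at almost every choice of weights and learning rate. For residual MLPs with slightly perturbed weights, we prove tolerance to inverse-polynomial noise under explicit boundedness and non-degeneracy conditions.

## 1 Introduction

Clients in federated learning keep their data and share gradients. Reconstruction attacks show that the gradients can give the data away (Zhu et al., 2019; Geiping et al., 2020). Most attacks solve a non-convex problem, so their failure says little about privacy. Liu, Wang, Chen and Lei (2024) therefore proposed to study reconstruction as an inverse problem, separating the effect of a defense from the weakness of an attack. For two-layer networks of width $m$ they obtain error $\tilde O(B\sqrt{d/m})$ for batches of size $B\le\tilde O(d^{1/4})$, under several defenses.

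Their upper bounds use Stein's lemma and so require Gaussian weights. A deployed model has such weights only before its first update. The restriction shapes their experiments: to reconstruct intermediate features they add untrained random neurons to the network. They also report that the error rises from 0.15 to 0.22 between the first and third epoch. This raises their own question about training itself. Does a trained network hide the batch, or does it only defeat the known attacks?

We answer this question for exact gradients of pre-norm transformers, when the number of tokens is at most two thirds of the residual dimension. Under Assumptions 2.1 and 2.2, the weights at which our attack fails form a null set, and training almost surely avoids it.

The leak comes from normalization. The Jacobian of a normalization layer at a token $x$ is a multiple of the identity plus a multiple of $xx^\top$. In backpropagation, the second term produces a weighted second moment $\sum_i\mu_ix_ix_i^\top$ of the tokens. We show that this matrix can be computed from parameter gradients, as can the linear map carrying the tokens from one block to the next. Two blocks give the same rank-one matrices with different coefficients, and simultaneous diagonalization separates them. This part of the attack never evaluates an activation, an attention map or the loss.

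Section 2 describes the model. Section 3 gives the attack and its guarantees, and then treats training and several defenses. The appendices contain the proofs. We report no experiments.

### 1.1 Related Work

The tensor attack analyzed by Liu et al. (2024) is due to Wang et al. (2023). Iurada et al. (2025) prove reconstruction guarantees for random features. These results concern one random hidden layer.

The rows of a dense layer's gradient span the inputs of that layer when the batch is small enough. We take this observation from earlier attacks. Kariyappa et al. (2023) combine it with independent component analysis. SPEAR (Dimitrov et al., 2024) combines it with ReLU sparsity and is exact, but its search is exponential in the batch size. DAGER (Petrov et al., 2024) and FedSpy-LLM (Meerza et al., 2026) use such spans to search over a finite vocabulary. Bouros and Liavas (2026) also use subspace constraints, and note that the sparsity-based guarantees do not directly extend to non-sparse activations.

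The closest closed-form attack is APRIL (Lu et al., 2022). It multiplies attention weights by their gradients, as we do in the matrix $A_l$ below. It recovers one example when attention acts directly on the embedding, reading the backpropagated signal from the gradient of the positional embedding. We know of no earlier polynomial-time exact attack on batches of continuous inputs to pre-norm transformers. Attacks on updates from several local steps include Dimitrov et al. (2022) and Marchand et al. (2023).

Symmetries of a network impose linear constraints on its gradient (Kunin et al., 2021). The rotation symmetry of the residual stream, and the reduction of LayerNorm to RMSNorm, appear in Ashkboos et al. (2024). Our diagonalization step is the method of Jennrich and of Leurgans et al. (1993), whose stability is studied by Bhaskara et al. (2014).

## 2 Preliminary

A batch has $N$ tokens in total. Their embeddings are the columns of $X_0\in\mathbb R^{d\times N}$. Let
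$$n(x)=x/r(x),\qquad r(x)=\sqrt{\|x\|^2+\varepsilon},\qquad \varepsilon>0,$$
and apply $n$ to matrices column by column. Block $l=0,\dots,L-1$ of a *pre-norm residual network* computes
$$Z_l=W_l\,n(X_l)+b_l\mathbf 1^\top,\qquad H_l=\phi_l(Z_l),\qquad X_{l+1}=X_l+V_lH_l+e_l\mathbf 1^\top. \tag{1}$$
The head computes $Z_L=W_Ln(X_L)+b_L\mathbf 1^\top$, and the loss is $\mathcal L=\ell(Z_L)$. The maps $\phi_l$ and $\ell$ are differentiable and may mix tokens. Labels are part of $\ell$.

The vector $\theta\in\mathbb R^p$ collects all parameters, including any in the embedding. No parameters are tied. The attacker knows the architecture, observes $\theta$ and $\nabla_\theta\mathcal L$, and chooses neither. As in Liu et al. (2024), the goal is to recover the columns of $X_0$ up to permutation. This determines the raw tokens whenever the embedding is injective. Arithmetic is exact except in Section 3.4.

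We use two standard kinds of block.

- An *MLP block* has at least $2N$ hidden units. It is either plain, $\phi(Z)=\sigma(Z)$, or gated, $\phi(Z^g,Z^u)=\sigma(Z^g)\odot Z^u$. The activation $\sigma$ is real analytic and not a polynomial. Examples are GELU, SiLU and tanh.
- An *attention block* is multi-head softmax attention within each example, with a full or causal mask and optional rotary embeddings. Here $Z$ stacks the queries, keys and values. The heads have equal dimension, at least two, and there are at least $N$ value rows in total.

For $N\le2d/3$, the usual sizes of $4d$ hidden units and $d$ value rows suffice.

**Assumption 2.1 (network).** We have $d\ge6$ and $L\ge6$. The embedding, all $\phi_l$ and $\ell$ are real analytic. Blocks mix tokens only within an example, and the loss is a sum over examples. Blocks 1 and 5 are MLP blocks. Each of blocks 2, 3 and 4 is an MLP block or an attention block.

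This covers residual MLPs with at least six blocks, and transformers with at least three layers of attention followed by an MLP.

**Assumption 2.2 (batch).** For some $\theta$, the columns of $X_1$ are distinct. For each $i$, the loss, viewed as a function of $X_6$ and the parameters above it, is not constant in column $i$ of $X_6$.

The first part holds if the embedded tokens are distinct, by taking $V_0=0$. The second holds if $\ell$ depends on every column of $Z_L$, as with mean pooling or a prediction at every position.

**Gains and LayerNorm.** A gain $\gamma$ with nonzero entries and a shift $\beta$ can be folded into $W_l$ and $b_l$. The gradient of the folded matrix $W_l\operatorname{diag}(\gamma)$ is $(\nabla_{W_l}-\nabla_{b_l}\beta^\top)\operatorname{diag}(\gamma)^{-1}$. Up to a constant factor, LayerNorm is $n$ applied to the projection of the stream onto $\mathbf 1^\perp$. These reparametrizations are submersions, so they pull null sets back to null sets. Theorems 3.2 and 3.3 and Corollaries 3.5 and 3.7 therefore cover both variants. With LayerNorm, $d$ becomes $d-1$ and the tokens are replaced by their centered versions.

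**Notation.** We write $\nabla_W$ for $\nabla_W\mathcal L$, $A^+$ for the pseudoinverse, and $s_N(A)$ for the $N$-th singular value. Put
$$\Delta_l=\frac{\partial\mathcal L}{\partial X_l},\qquad C_l=\frac{\partial\mathcal L}{\partial Z_l},\qquad \mathcal X_l=\operatorname{col}(X_l),\qquad \mathcal D_l=\operatorname{col}(\Delta_l).$$
Lower-case letters denote columns. Finally, let
$$R_l=\operatorname{diag}\big(r(x_{l,i})\big)_i,\qquad \mu_{l,i}=\frac{\langle W_lx_{l,i},c_{l,i}\rangle}{r(x_{l,i})^3},\qquad D_l=\operatorname{diag}(\mu_{l,i})_i .$$

| Observation | Tokens | Weights | Result |
|---|---|---|---|
| Gradient | $N\le2d/3$ | almost all, including along training | exact recovery |
| Clipped or securely aggregated gradient | $N\le2d/3$ | almost all | exact recovery |
| One local SGD epoch | $N\le d/3$, independent | almost all, for almost all learning rates | exact recovery |
| Noisy gradient, residual MLP | $N\le d/2$, independent | bounded and slightly perturbed | error at most polynomial times noise |
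| Gradient | $N>p/d$ | all | almost every input is unidentifiable |

*Table 1: Summary of the results. Section 3 gives the full hypotheses.*

## 3 Theoretical Analysis

The attack targets a *window* of indices $k,\dots,k+3\le L$.

**Algorithm 1.**

1. Form
$$A_l=W_l^\top\nabla_{W_l},\qquad F_l=\nabla_{V_l}V_l^\top+\nabla_{e_l}e_l^\top,\qquad K_l=\sum_{j=l}^{L}A_j-\sum_{j=l}^{L-1}F_j .$$
2. Let $P_l$ and $P_l'$ be the orthogonal projectors onto $\ker\nabla_{W_l}$ and $\ker\nabla_{V_{l-1}}^\top$. For $l=k+1,k+2,k+3$ compute
$$\Sigma_l=\big[(K_l-F_{l-1})P_{l-1}+K_lP_l+K_l^\top P_l'\big]\,(P_{l-1}+P_l+P_l')^{-1}.$$
Set $M_l=K_l-\Sigma_l$ and $Q_{l-1}=M_l-F_{l-1}$.
3. Set $S_l=\Sigma_l-\Sigma_{l+1}$ for $l=k+1,k+2$, and $T=Q_{k+1}^\top(M_{k+2}^\top)^+$. Let the columns of $U$ be unit eigenvectors for the nonzero eigenvalues of
$$J=T\,S_{k+2}\,T^\top S_{k+1}^+ .$$
4. Set $\tilde\Delta=M_{k+1}(U^+)^\top$ and $\Theta=\operatorname{diag}(\tilde\Delta^+\nabla_{e_k})$. Output
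$$\hat X_{k+1}=U\Theta^{-1},\qquad \hat\Delta_{k+1}=\tilde\Delta\Theta,\qquad \hat X_k=(\hat\Delta_{k+1}^+Q_k)^\top .$$

The cost is $O(dp+d^3)$ arithmetic operations and one eigendecomposition.

**Definition 3.1.** Window $k$ is *regular* if the following hold.

- **(R1)** The matrices $C_k,\dots,C_{k+3}$, $H_k,H_{k+1},H_{k+2}$, $X_{k+1},X_{k+2}$ and $\Delta_{k+1},\Delta_{k+2}$ have rank $N$.
- **(R2)** $\mathcal X_{l-1}\cap\mathcal X_l\cap\mathcal D_l=\{0\}$ for $l=k+1,k+2,k+3$.
- **(R3)** All $\mu_{k+1,i}$ and $\mu_{k+2,i}$ are nonzero, and the $N$ ratios $\mu_{k+2,i}/\mu_{k+1,i}$ are distinct.

**Theorem 3.2.** *In any network of the form (1), if window $k$ is regular, Algorithm 1 returns $X_k$, $X_{k+1}$ and $\Delta_{k+1}$ up to a common permutation of columns.*

The algorithm does not use the $\phi_l$ or $\ell$. Theorem 3.2 therefore allows unknown labels and unknown dropout masks inside the $\phi_l$.

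Three subspaces of dimension $N$ in $\mathbb R^d$ can have trivial intersection only if $N\le2d/3$. Our main theorem shows that the attack reaches this limit.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2 hold and $N\le2d/3$. For Lebesgue-almost every $\theta$, window 1 is regular, and the columns of $X_0$ can be computed exactly from $(\theta,\nabla_\theta\mathcal L)$. The computation consists of Algorithm 1, a forward and backward pass through block 1, and linear solves. If block 2 is an attention block, it also returns the partition of the tokens into examples.*

The tokens need not be random, discrete, well separated or linearly independent. A dimension count shows that the order of $N$ is optimal at fixed depth.

**Proposition 3.4.** *Fix $\theta$ and analytic $\phi_l,\ell$, and regard $X_0\in\mathbb R^{d\times N}$ as a free input. If $Nd>p$, almost every $X_0$ lies on a positive-dimensional manifold of inputs with the same gradient.*

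When the inner and output widths are $O(d)$, we have $p=O(Ld^2)$. Exact reconstruction of general inputs then requires $N=O(Ld)$.

### 3.1 Training

Fix a finite data set. Call a training rule *analytic* if, for each sequence of batches, its $t$-th iterate $\Phi_t(\theta_0,\eta)$ is analytic in the initialization and the learning rate, and $\Phi_t(\theta_0,0)=\theta_0$. Under Assumption 2.1 this includes SGD with momentum and weight decay, federated averaging, and Adam with a positive stabilizer under the square root.

**Corollary 3.5.** *Suppose Assumption 2.1 holds, the training rule is analytic, and $\theta_0$ has a density. For all but countably many $\eta$, the following holds almost surely. At every iterate, the attack of Theorem 3.3 succeeds on every batch from the data set that satisfies its hypotheses.*

### 3.2 Local aggregation

A client may run SGD over several disjoint minibatches and report only the total change of its weights. Liu et al. (2024) analyze two such steps when the weights barely move. Here the movement can be removed exactly, whatever its size.

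**Theorem 3.6.** *Consider plain SGD with learning rate $\eta$ in the parametrization (1), over any number of disjoint minibatches. Suppose their union satisfies Assumptions 2.1 and 2.2 and has $N\le d/3$ tokens, whose embeddings are linearly independent for some $\theta$. For almost every $(\theta,\eta)$, the initial weights, $\eta$ and the total update determine every embedded token and the step at which it was used. They can be computed with polynomially many operations and two eigendecompositions.*

### 3.3 Secure aggregation and gradient clipping

Secure aggregation of gradients reveals the gradient of the pooled batch. Clipping by example or by client multiplies each example's gradient by a positive number.

**Corollary 3.7.** *Theorem 3.3 and Corollary 3.5 remain true if the observation is any positive linear combination of the per-example gradients, with unknown and possibly data-dependent coefficients. Here $N$ counts the tokens of all clients.*

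### 3.4 Gradient noise

Define the condition number $\kappa\in[2,\infty]$ of window $k$ as the largest of the following:

- $2$, $N$, $L$, $\|\theta\|$ and $\|\nabla_\theta\mathcal L\|$;
- the norms of $X_l,\Delta_l,R_l,D_l$ and the numbers $1/s_N(X_l)$, $1/s_N(C_l)$, for $k\le l\le k+3$;
- $1/s_N(H_{l-1})$, $1/s_N(\Delta_l)$ and $\|(P_{l-1}+P_l+P_l')^{-1}\|$, for $k<l\le k+3$;
- the reciprocals of $|\mu_{k+1,i}|$, of $|\mu_{k+2,i}|$, and of the gaps between the ratios in (R3).

The *truncated* algorithm is given $N$. It replaces each matrix by its best rank-$N$ approximation before taking a kernel or pseudoinverse, and it uses the $N$ eigenvalues of largest modulus.

**Proposition 3.8.** *There is an absolute constant $c$ with the following property. If $\kappa<\infty$ and the gradient is observed with an arbitrary error of norm $\xi\le\kappa^{-c}$, the truncated algorithm recovers each column of $X_k$ within $\kappa^c\xi$.*

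Some restriction is needed to bound $\kappa$, because a token with a negligible error signal leaves a negligible trace. For residual MLPs we obtain a polynomial bound in the smoothed model of Spielman and Teng (2004).

**Theorem 3.9.** *Let blocks $0,\dots,3$ be plain MLP blocks with Lipschitz $\sigma$, let $X_0$ be fixed, and let $N\le d/2$. Let $\theta^0$ be any parameter vector. Suppose $\Lambda\ge2$ bounds $d$, $L$, the widths, $\|\theta^0\|$, $\|X_0\|$ and $1/s_N(X_0)$, and suppose $\varepsilon,\rho\in[1/\Lambda,1]$. Obtain $\theta$ by adding independent $\mathcal N(0,\rho^2)$ noise to the parameters of these four blocks.*

*Let $\mathcal E$ be the event that their preactivations lie in $[-z_0,z_0]$, that $\|\nabla_\theta\mathcal L\|\le\Lambda$, and that every column of $\Delta_4$ has norm in $[1/\Lambda,\Lambda]$. Then window 0 satisfies*
$$\Pr\big[\mathcal E\text{ and }\kappa>\Lambda^{c'}\big]\le1/\Lambda,$$
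*where $c'$ depends only on $\sigma$ and $z_0$.*

In this setting, $O(\log\Lambda)$ correct bits per gradient entry suffice for inverse-polynomial reconstruction error.

## 4 Conclusion

For the pre-norm networks studied here, exact gradient inversion reduces to linear algebra for up to $2d/3$ tokens. It works at almost every weight, so training does not prevent it. Neither does clipping, secure aggregation or a local epoch, within the stated hypotheses and token counts.

We do not bound $\kappa$ for attention blocks, and the exponents in Section 3.4 are not optimized. The performance of the attack on a given model at low numerical precision therefore remains to be measured. Our results also leave open gradient pruning, post-norm networks, and the range $2d/3<N\le p/d$.

## A Analysis of the Reconstruction Attack

### A.1 Correctness on a regular window

The Jacobian of $n$ at $x$ is $I/r(x)-xx^\top/r(x)^3$. With $\Delta_{L+1}=0$, the chain rule gives
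$$\nabla_{W_l}=C_lR_l^{-1}X_l^\top,\qquad \nabla_{V_l}=\Delta_{l+1}H_l^\top,\qquad \nabla_{e_l}=\Delta_{l+1}\mathbf 1, \tag{2}$$
$$\Delta_l=\Delta_{l+1}+W_l^\top C_lR_l^{-1}-X_lD_l. \tag{3}$$

**Proof of Theorem 3.2.** Define
$$M_l=\Delta_lX_l^\top,\qquad Q_l=\Delta_{l+1}X_l^\top,\qquad S_l=X_lD_lX_l^\top,\qquad \Sigma_l=\sum_{j=l}^LS_j .$$
We first show that these are the matrices computed by the algorithm. Equations (1) and (2), and equation (3) multiplied by $X_l^\top$, give
$$F_l=\Delta_{l+1}(X_{l+1}-X_l)^\top=M_{l+1}-Q_l,\qquad M_l=Q_l+A_l-S_l. \tag{4}$$
Since $Q_L=0$, these telescope to $M_l=K_l-\Sigma_l$. The matrix $\Sigma_l$ is symmetric.

By (2) and (R1), $P_l$ projects onto $\mathcal X_l^\perp$ and $P_l'$ projects onto $\mathcal D_l^\perp$. Hence $Q_{l-1}P_{l-1}=0$, $M_lP_l=0$ and $M_l^\top P_l'=0$. In terms of $\Sigma_l$, these read
$$\Sigma_lP_{l-1}=(K_l-F_{l-1})P_{l-1},\qquad \Sigma_lP_l=K_lP_l,\qquad \Sigma_lP_l'=K_l^\top P_l' .$$
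Add the three equations. The kernel of $P_{l-1}+P_l+P_l'$ is $\mathcal X_{l-1}\cap\mathcal X_l\cap\mathcal D_l$, which is trivial by (R2). Thus step 2 is correct.

If $A$ and $B$ have full column rank, then $(AB^\top)^+=(B^\top)^+A^+$. It follows that $T=X_{k+1}X_{k+2}^+$ and
$$J=X_{k+1}\,D_{k+2}D_{k+1}^{-1}\,X_{k+1}^+ .$$
By (R3), $J$ has $N$ simple nonzero eigenvalues, with the columns of $X_{k+1}$ as eigenvectors. After relabeling the tokens, $U=X_{k+1}\Theta_0$ for an invertible diagonal matrix $\Theta_0$.

Therefore $\tilde\Delta=\Delta_{k+1}\Theta_0^{-1}$, and (2) gives $\tilde\Delta^+\nabla_{e_k}=\Theta_0\mathbf 1$. So $\Theta=\Theta_0$, and the first two outputs are correct. The third is correct because $\Delta_{k+1}^+Q_k=X_k^\top$. ∎

### A.2 Regularity at almost every weight

Call a property *generic* if it holds outside the zero set of an analytic function of $\theta$ that is not identically zero. Such a zero set is null, and a finite conjunction of generic properties is generic. A lower bound on the rank of an analytic matrix is generic as soon as it holds at one point, which we call a *witness*. Different conditions may have different witnesses.

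We build witnesses with three changes of parameters.

- **(M1)** If $H_{l-1}$ has rank $N$, changing $V_{l-1}$ can give $X_l$ any value. If $X_l$ has rank $N$, changing $W_l$ can give $Z_l$ any value.
- **(M2)** Add $Y^\top$ to $W_l$, where the columns of $Y$ lie in $\mathcal X_l^\perp$. The forward pass, $C_l$ and $D_l$ are unchanged. By (3), $\Delta_l$ increases by $YC_lR_l^{-1}$. If $C_l$ has rank $N$, this can be any matrix with columns in $\mathcal X_l^\perp$.
- **(M3)** If $X_l$ has rank $N$, choose $a$ with $a^\top n(X_l)=\mathbf 1^\top$. Replace $(W_l,b_l)$ by $(W_l+ya^\top,b_l-y)$. The forward pass, $C_l$ and $D_{l+1}$ are unchanged, and $\mu_{l,i}$ increases by $\langle y,c_{l,i}\rangle/r(x_{l,i})^2$. If $C_l$ has rank $N$, this can give $D_l$ any diagonal value.

**Lemma A.1.** *Consider an MLP block whose input has distinct columns. Let $X^*\in\mathbb R^{d\times N}$ be arbitrary, and let $\Delta^*\in\mathbb R^{d\times N}$ have no zero column. There are block parameters for which $\operatorname{rank}W\le1$, $\operatorname{rank}H=N$, the output is $X^*$, and the incoming signal $\Delta^*$ produces $\operatorname{rank}C=N$.*

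*Proof.* In a gated block, set the linear half to the constant 1. It then suffices to treat a plain block.

Since $n$ is injective, there is $w$ for which the numbers $\tau_i=w^\top n(x_i)$ are distinct. For $f\in\{\sigma,\sigma'\}$, the functions $(\alpha,\beta)\mapsto f(\alpha\tau_i+\beta)$ are linearly independent. Indeed, differentiating a relation with coefficients $a_i$ at $\alpha=0$ gives $f^{(j)}(\beta)\sum_ia_i\tau_i^j=0$ for all $j$ and $\beta$. No $f^{(j)}$ vanishes identically, so the Vandermonde determinant gives $a=0$.

We can therefore choose two groups of $N$ units, all with incoming weights parallel to $w$, whose preactivation matrices $Z',Z''$ make $\sigma(Z')$ and $\sigma'(Z'')$ invertible. Set the weights of the other units to zero.

Give every unit of the second group the same outgoing vector $v$, chosen with $v^\top\delta_i^*\ne0$ for all $i$. The corresponding rows of $C$ form the invertible matrix $\sigma'(Z'')\operatorname{diag}(v^\top\delta_i^*)$. Finally, solve for the outgoing weights of the first group so that the output is $X^*$. ∎

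**Lemma A.2.** *In an attention block, the queries and keys can be chosen so that all heads have the same invertible attention matrix $\mathsf A$. The kernel of $\mathsf A-I$ is spanned by the indicator vectors of the examples.*

*Proof.* Choose distinct unit vectors $u_i$. In every head, let the query and key of token $i$, after any rotary embedding, equal $\lambda u_i$. Then $\mathsf A\to I$ as $\lambda\to\infty$, so $\mathsf A$ is invertible for a large finite $\lambda$.

The matrix $\mathsf A$ is row-stochastic and positive on the mask. A solution of $\mathsf Aa=a$ is constant on each example, by the maximum principle for a full mask and by induction on the position for a causal mask. Conversely, every such vector is a solution. ∎

With this choice, $H=Z^v\mathsf A^\top$, where $Z^v$ holds the values. The value rows of $C_l$ are $C_l^v=V_l^\top\Delta_{l+1}\mathsf A$.

**Proof of Theorem 3.3.**

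*Step 1: $H_1,H_2,H_3$ and $X_2,X_3,X_4$ generically have rank $N$.* Assumption 2.2 and Lemma A.1 give a witness for $H_1$. Given one for $H_{l-1}$, (M1) gives one for $X_l$. Given one for $X_l$, Lemma A.1 gives one for $H_l$ in an MLP block. In an attention block, use (M1) and Lemma A.2 with values of rank $N$.

*Step 2: $\Delta_1,\dots,\Delta_5$ generically have rank $N$.* By Assumption 2.2 and analyticity, there are a value $X^*$ of $X_6$ and parameters above it for which $\Delta_6$ has no zero column. Choose the remaining parameters as follows.

- Make the columns of $X_1$ distinct.
- Use Lemma A.1 in block 1 to make the columns of $X_2$ distinct points on a line through the origin.
- Set $V_l=0$ and $e_l=0$ for $l=2,3,4$. Then $X_2=\dots=X_5$ and $\Delta_2=\dots=\Delta_5$.
- Use Lemma A.1 in block 5 to obtain $X_6=X^*$ and $\operatorname{rank}C_5=N$.

By (M2) in block 5, the columns of $\Delta_2$ range independently over affine subspaces of dimension $d-1$. Block 1 acts on tokens separately and $\operatorname{rank}W_1\le1$. Hence $\delta_{1,i}=(I+E_i)\delta_{2,i}$ for fixed matrices $E_i$ of rank at most one. The columns of $\Delta_1$ therefore range independently over affine subspaces of dimension at least $d-2$.

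Since $d\ge6$, we have $d-2\ge N$. An affine subspace of dimension at least $N$ is not contained in the span of fewer than $N$ vectors. Choosing the columns one at a time thus gives a witness for $\Delta_1$, and likewise one for $\Delta_2=\dots=\Delta_5$.

*Step 3: $C_1,\dots,C_4$ generically have rank $N$.* Start from the last witness. Applying Lemma A.1 to block 1 again, with the same output and with signal $\Delta_2$, gives a witness for $C_1$.

Let $l\in\{2,3,4\}$. Change $V_1$ slightly so that $X_2=\dots=X_5$ has rank $N$ and $\Delta_{l+1}$ keeps rank $N$. As $V_l=0$, we may prescribe $Z_l$ without changing these matrices. Now set $V_l=\tau V$ and let $\tau\to0$. Then $C_l/\tau$ tends to the result of backpropagating $Y=V^\top\Delta_{l+1}$ through $\phi_l$. The matrix $Y$ can be prescribed arbitrarily.

In an MLP block, take a constant preactivation at which $\sigma'\ne0$, with linear half 1 if the block is gated. The Gram matrix of the limit is a positive multiple of $Y^\top Y$. In an attention block, use Lemma A.2 with zero values. The limit has value rows $Y\mathsf A$, and its other rows vanish.

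In both cases we can make the limiting Gram matrix equal to $I+\mathbf 1\mathbf 1^\top$. So generically $C_l$ has rank $N$, and $C_l^\top C_l$ has no zero entry.

*Step 4: (R2) is generic.* Fix $l\in\{2,3,4\}$. By Steps 1 and 3 and (M2), the matrix $[X_l,\Delta_l]$ generically has rank $\min(2N,d)$. With Step 2, this gives
$$\dim(\mathcal X_l\cap\mathcal D_l)=\max(0,2N-d)\le d-N .$$
Take a generic point, at which $X_{l-1}$ also has its maximal rank $\bar r\le N$. There is an orthogonal matrix $O$ such that $O(\mathcal X_l\cap\mathcal D_l)$ meets $\mathcal X_{l-1}$ trivially.

Use (M1) to replace $X_l$ by $OX_l$. For all $j\ge l$, including the head, replace $W_j,V_j,e_j$ by $W_jO^\top,OV_j,Oe_j$. Since $n(Ox)=On(x)$, this replaces $\Delta_l$ by $O\Delta_l$. It leaves $X_{l-1}$ unchanged. At the new point,
$$\begin{pmatrix}X_l&-X_{l-1}&0\\ X_l&0&-\Delta_l\end{pmatrix}$$
has rank $2N+\bar r$, so generically it has at least this rank. Its kernel always contains $\{0\}\times\ker X_{l-1}\times\{0\}$, of dimension at least $N-\bar r$. Generically it therefore contains nothing else, which implies (R2).

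If $3N\le d$ and $\bar r=N$, we can instead choose $O$ so that $O(\mathcal X_l+\mathcal D_l)$ meets $\mathcal X_{l-1}$ trivially. In that case, generically,
$$\operatorname{rank}[X_{l-1},X_l,\Delta_l]=3N. \tag{5}$$

*Step 5: (R3) is generic.* By (M3) in block 3, all $\mu_{3,i}$ are generically nonzero. At a generic point, use (M3) in block 2 to set $\mu_{2,i}=i\mu_{3,i}$. This is a witness for $\mu_{2,i}\ne0$ and for $\mu_{2,i}\mu_{3,j}\ne\mu_{2,j}\mu_{3,i}$ when $i\ne j$.

*Step 6: recovery.* Window 1 is generically regular, so Theorem 3.2 gives $X_1$, $X_2$ and $\Delta_2$. Block 1 acts on tokens separately, so backpropagating through it gives $\Delta_1$. By Step 2 and (4),
$$X_0=X_1-(\Delta_1^+F_0)^\top .$$

Suppose block 2 is an attention block. The attacker also knows $\Delta_3=Q_2(X_2^+)^\top$ and $C_2=\nabla_{W_2}(X_2^+)^\top R_2$. Every attention matrix fixes the indicator vector of each example. These vectors therefore lie in the kernel of $C_2^v-V_2^\top\Delta_3$.

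In Step 3, this matrix divided by $\tau$ tends to $Y(\mathsf A-I)$, with $Y$ of rank $N$. By Lemma A.2, its kernel is generically exactly the span of the indicators. Two tokens then belong to the same example if and only if the corresponding entry of the orthogonal projector onto this kernel is nonzero. ∎

## B Proofs with Training and Defenses

### B.1 Training and clipping

**Proof of Corollary 3.5.** We pull a null set back along the dynamics, as Lee et al. (2016) do for saddle points. There are only countably many batches, so the union $\mathcal Z$ of their exceptional sets is null.

Fix $t$ and the batches used up to time $t$. The function $\eta\mapsto\det\partial_{\theta_0}\Phi_t(0,\eta)$ is analytic and equals 1 at zero. It has countably many zeros. For any other $\eta$, the map $\Phi_t(\cdot,\eta)$ is a local diffeomorphism outside a null set, so the preimage of $\mathcal Z$ is null. Take the union over the countably many choices of $t$ and batches. ∎

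**Proof of Corollary 3.7.** Multiply $c_{l,i}$, $\delta_{l,i}$ and $\mu_{l,i}$ by the coefficient of the example containing token $i$. Equations (2) and (3) then hold for the observed combination. All ranks, spans and ratios in Definition 3.1 are unchanged. Step 6 is also unaffected, because backpropagation is linear and the coefficients are constant on each example. ∎

### B.2 Local aggregation

**Proof of Theorem 3.6.** Let $t(i)$ be the step at which token $i$ is used. Concatenate the matrices of all steps, computing each column with the weights of its own step. The attacker knows the sum of the step gradients, which we again denote by $\nabla$. It satisfies (2). Form $A_l$ and $F_l$ from this sum and the initial weights.

Everything is analytic in $(\theta,\eta)$, and at $\eta=0$ the matrices are those of the pooled batch. The matrix $X_1$ generically has rank $N$, as one sees by taking $V_0=0$ and $e_0=0$. Hence the rank conditions of Appendix A.2, including (5), hold for almost every $(\theta,\eta)$. In particular the attacker knows $\mathcal X_1,\dots,\mathcal X_4$ and $\mathcal D_2,\mathcal D_3,\mathcal D_4$.

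*Forward identity.* Every update of $V_{l-1}$ and $e_{l-1}$ has its columns in $\mathcal D_l$. Thus
$$F_{l-1}=M_l-Q_{l-1}+E_l,$$
where the rows of $E_l$ lie in $\mathcal D_l$. The rows of $M_l$ lie in $\mathcal X_l$, and those of $Q_{l-1}$ lie in $\mathcal X_{l-1}$. By (5), the sum of these three subspaces is direct. Splitting the rows of $F_{l-1}$ gives $M_l$ and $Q_{l-1}$ for $l=2,3,4$. As before, we obtain $T=X_2X_3^+$.

*Backward identity.* Let $\Gamma_l=R_l^{-1}C_l^\top C_lR_l^{-1}$. Write $\Gamma_l=\Gamma_l^<+\Gamma_l^=+\Gamma_l^>$, according to whether the step of the row index precedes, equals or follows that of the column index. The matrix used for token $i$ is
$$W_l-\eta\sum_{j:\,t(j)<t(i)}c_{l,j}\,x_{l,j}^\top/r(x_{l,j}).$$
Substituting it in (3) gives, for $l=2,3$, the known matrices
$$\tilde S_l:=Q_l+A_l-M_l=X_l(D_l+\eta\Gamma_l^<)X_l^\top .$$
Since $\nabla_{W_l}^\top\nabla_{W_l}=X_l\Gamma_lX_l^\top$, the attacker also knows
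$$\hat S_l:=\tfrac12\big(\tilde S_l+\tilde S_l^\top-\eta\nabla_{W_l}^\top\nabla_{W_l}\big)=X_l\hat D_lX_l^\top,\qquad \hat D_l=D_l-\tfrac\eta2\Gamma_l^= .$$

*Separating the steps.* The matrix $\Omega=\hat D_3\hat D_2^{-1}$ is block diagonal, with one block $\Omega_t$ per step. By (R3) at $\eta=0$, it is generically defined and invertible, with simple eigenvalues. Diagonalize
$$T\hat S_3T^\top\hat S_2^+=X_2\Omega X_2^+$$
over $\mathbb C$. Up to order, its eigenvectors with nonzero eigenvalues form $\hat U=X_2\Psi$, where $\Psi$ is block diagonal. Compute
$$\hat U^+(\tilde S_2-\tilde S_2^\top)(\hat U^+)^\top=\eta\,\Psi^{-1}(\Gamma_2^<-\Gamma_2^>)\Psi^{-\top},$$
$$\hat U^+\nabla_{W_2}^\top\nabla_{W_2}(\hat U^+)^\top=\Psi^{-1}\Gamma_2\Psi^{-\top}.$$
An entry of the first matrix is zero when its two eigenvectors come from the same step. Otherwise it equals $\pm\eta$ times the entry of the second matrix, and the sign gives the order of the steps.

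It remains to check that these entries of the second matrix are generically nonzero. The rows of $\Psi^{-1}$ are left eigenvectors of $\Omega$. For $t\ne t'$, consider
$$\prod_{\lambda,\lambda'}\mathbf 1^\top\operatorname{adj}(\lambda I-\Omega_t)\,(\Gamma_2)_{tt'}\operatorname{adj}(\lambda'I-\Omega_{t'})^\top\mathbf 1,$$
where $\lambda$ and $\lambda'$ run over the eigenvalues of $\Omega_t$ and $\Omega_{t'}$. Each factor is a multiple of the entry in question. By symmetry in the eigenvalues, the product is a polynomial in the entries of $\Omega$ and $\Gamma_2$. It becomes analytic after multiplication by a power of $\det\hat D_2$. At $\eta=0$ and generic $\theta$, each factor is a nonzero multiple of an entry of $\Gamma_2$, which is nonzero by Step 3. The product is therefore generically nonzero.

*Recovery.* The attacker now knows the ordered steps and their spectral projectors $\Pi_t=X_2\operatorname{diag}(1_{t(i)=t})X_2^+$. These remove the triangular terms:
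$$S_2=\sum_t\Pi_t\tilde S_2\Pi_t^\top,\qquad TS_3T^\top=\sum_t\Pi_tT\tilde S_3T^\top\Pi_t^\top .$$
The rest of Algorithm 1 returns $X_1$, $X_2$ and $\Delta_2$, and the projectors assign each token to its step.

Replay block 1 in order. At each step, the known columns of $X_1$ and $\Delta_2$ give the corresponding columns of $\Delta_1$ and the block's next weights. Then (2) gives $H_0=(\Delta_1^+\nabla_{V_0})^\top$, and hence the values of $V_0$ and $e_0$ at every step. Equation (1) now gives each column of $X_0$. ∎

### B.3 Gradient noise

**Proof of Proposition 3.8.** Call a computed matrix *accurate* if it is within $\kappa^{O(1)}\xi$ of its exact value. All exact matrices in the algorithm have norm $\kappa^{O(1)}$, so sums and products preserve accuracy.

We use two standard facts (Stewart and Sun, 1990). Suppose $A$ has rank $N$ and is perturbed by at most $\zeta\le s_N(A)/4$. After rank-$N$ truncation, its kernel projector changes by $O(\zeta/s_N(A))$, and its pseudoinverse changes by $O(\zeta/s_N(A)^2)$. By the factorizations in Appendix A.1, every matrix to which we apply these operations has $s_N\ge\kappa^{-O(1)}$. The inverses in step 2 have norm at most $\kappa$. So the computed matrix $\hat J$ is accurate.

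Let $Y$ consist of $X_{k+1}$ and an orthonormal basis of $\mathcal X_{k+1}^\perp$. Its condition number is at most $\kappa^2$. The matrix $Y^{-1}JY$ is diagonal, and its nonzero entries $\lambda_i$ are at distance at least $\kappa^{-2}$ from zero and from one another.

By the Bauer–Fike theorem and continuity of eigenvalues, $\hat J$ has exactly one eigenvalue $\hat\lambda_i$ within $\kappa^{O(1)}\xi$ of each $\lambda_i$. Its other eigenvalues are that close to zero. Uniqueness forces $\hat\lambda_i$ to be real. A corresponding real unit eigenvector $y$ of $Y^{-1}\hat JY$ satisfies
$$\|(Y^{-1}JY-\hat\lambda_iI)y\|\le\kappa^{O(1)}\xi .$$
So $y$ is within $\kappa^{O(1)}\xi$ of the $i$-th coordinate vector, up to sign. Hence $U$ is accurate up to signs and order. Step 4 consists of products and pseudoinverses, so its outputs are accurate. ∎

The next lemma bounds the inverse entry by entry, following Farrell and Vershynin (2016).

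**Lemma B.1.** *Let $Z$ be an $N\times N$ Gaussian matrix with any mean and covariance at least $s^2I$. Let $Y_{ji}=f_{ji}(Z_{ji})$ for non-constant analytic functions $f_{ji}$. Suppose that, on an interval $\mathcal I$, each set $\{z\in\mathcal I:|f_{ji}(z)-a|\le t\}$ has measure at most $\beta t^\alpha$, for all $a$ and $t>0$. Then*
$$\Pr\big[\text{all }Z_{ji}\in\mathcal I\text{ and }s_N(Y)\le t\big]\le N^2\beta(Nt)^\alpha/s .$$

*Proof.* The determinant of $Y$ is a nonzero analytic function of $Z$, so $Y$ is almost surely invertible. If $s_N(Y)\le t$, some entry satisfies $|(Y^{-1})_{ij}|\ge1/(Nt)$. By cofactor expansion, $1/(Y^{-1})_{ij}=Y_{ji}-a$, where $a$ depends only on the other entries. Given the other entries of $Z$, the density of $Z_{ji}$ is at most $1/s$. Take a union bound over the entries. ∎

The identity function satisfies the hypothesis on $\mathbb R$. The functions $\sigma$ and $\sigma'$ satisfy it on $[-z_0,z_0]$, with $\alpha,\beta>0$ depending only on $\sigma$ and $z_0$. Indeed, this interval is a finite union of intervals on each of which some derivative of positive order is bounded away from zero, and van der Corput's sublevel estimate applies.

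**Proof of Theorem 3.9.** Write $\mathrm{poly}$ for $\Lambda^{O(1)}$, with exponents depending on $\sigma$ and $z_0$. Call a matrix *good* if $s_N\ge1/\mathrm{poly}$. The proof has a constant number of steps. In each, we choose the exponent so that the step fails, while $\mathcal E$ and the earlier conclusions hold, with probability at most $1/(100\Lambda)$.

First, the added noise has norm at most $\mathrm{poly}$. On $\mathcal E$, equations (1) and (3) then bound the norms of $X_l,H_l,\Delta_l,C_l,R_l,D_l$ by $\mathrm{poly}$ for $l\le3$. It remains to prove the lower bounds in the definition of $\kappa$.

*Forward pass.* Condition on the blocks below $l\le3$, with $X_l$ good and bounded. Then $Z_l$ is Gaussian with covariance at least $\rho^2s_N(n(X_l))^2I$. By Lemma B.1, the first $N$ rows $H_l'$ of $H_l$ form a good matrix. Given $H_l$, the matrix $X_{l+1}$ is Gaussian with covariance at least $\rho^2s_N(H_l')^2I$. It is therefore good as well.

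We now carry out the next two steps for $l=3,2,1,0$ in turn. We assume that every column of $\Delta_{l+1}$ has norm at least $1/\mathrm{poly}$. For $l=3$ this is part of $\mathcal E$, and afterwards it follows because $\Delta_{l+1}$ is good.

*The matrix $C_l$.* Let $V'$ be the outgoing weights of the first $N$ units. Let $Z''$ and $V''$ be the preactivations and outgoing weights of the next $N$ units. Write the noise on the incoming and outgoing weights of this second group as $\sqrt{\rho^2-s^2}\,g'+sg$, with $g',g$ independent standard Gaussians. Condition on everything except $g$ and $V'$. We may assume that $\|g'\|\le\mathrm{poly}$ and that $X_l,H_l'$ are good and bounded. Then
$$X_{l+1}=V'H_l'+f(g),\qquad \mathbb E\|f(g)-f(0)\|_F\le s\cdot\mathrm{poly},$$
because $\sigma$ is Lipschitz.

The Gaussian matrix $V'H_l'$ has covariance at least $I/\mathrm{poly}$. Shifting it by a matrix $a$ changes its law by at most $\|a\|_F\cdot\mathrm{poly}$ in total variation. For a small enough $s=1/\mathrm{poly}$, the law of $(g,X_{l+1})$ is thus within $1/(200\Lambda)$ of that of $(g,V'H_l'+f(0))$.

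Under the latter law, $\Delta_{l+1}$, which is a function of $X_{l+1}$, is independent of $g$. The outgoing part of $g$ then makes every entry of $V''^\top\Delta_{l+1}$ at least $1/\mathrm{poly}$ in absolute value. Condition on that part, and apply Lemma B.1 to
$$\sigma'(Z'')\odot(V''^\top\Delta_{l+1}),$$
using the incoming part of $g$. This is a submatrix of $C_l$, so $C_l$ is good.

*The matrices $\Delta_l$ and $D_l$.* Condition on $Z_l$ and on all parameters other than $(W_l,b_l)$. This fixes the forward pass, $C_l$, $\Delta_{l+1}$ and $D_{l+1}$. The rows of $(W_l,b_l)$ retain independent Gaussian components of variance $\rho^2$ in the directions used in (M2) and (M3). In (M3), take $a=(n(X_l)^+)^\top\mathbf 1$, so that $\|a\|\le\mathrm{poly}$.

Since $2N\le d$, there is a matrix $O$ with $N$ orthonormal columns in $\mathcal X_l^\perp$. By (3), $O^\top\Delta_l$ is Gaussian with covariance at least $\rho^2s_N(C_lR_l^{-1})^2I$. So $P_l\Delta_l$ and $\Delta_l$ are good. The vector $\mu_l$ is Gaussian with covariance at least
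$$\frac{\rho^2}{1+\|a\|^2}\,R_l^{-2}C_l^\top C_lR_l^{-2}\succeq I/\mathrm{poly}.$$
For $l=2$ this gives $|\mu_{2,i}|\ge1/\mathrm{poly}$. For $l=1$ it gives the same bound for $|\mu_{1,i}|$ and for $|\mu_{1,i}\mu_{2,j}-\mu_{1,j}\mu_{2,i}|$ with $i\ne j$. The gaps in (R3) are therefore at least $1/\mathrm{poly}$.

*The projectors.* Let $1\le l\le3$, and let $v$ be a unit vector with $\|P_lv\|,\|P_l'v\|\le t\le1/2$. Write $v=\Delta_lu+P_l'v$. Then $\|u\|\ge1/(2\|\Delta_l\|)$ and $\|P_l\Delta_lu\|\le2t$. Since $P_l\Delta_l$ is good, $t\ge1/\mathrm{poly}$. Hence $P_{l-1}+P_l+P_l'\succeq I/\mathrm{poly}$, which completes the bound on $\kappa$. ∎

## C Analysis of the Reconstruction Lower Bound

**Proof of Proposition 3.4.** The map $X_0\mapsto\nabla_\theta\mathcal L$ from $\mathbb R^{dN}$ to $\mathbb R^p$ is analytic. Its derivative attains its maximal rank, which is at most $p$, on an open set of full measure. By the constant rank theorem, the fiber through each point of this set is locally a manifold of dimension at least $Nd-p>0$. ∎
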